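\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tan}{\mathrm{Tan}}

\title{The Worst-Case Type I Error of Mixture Tests\\ Built from Sequences of Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online experiments are often monitored with a mixture sequential probability ratio test (mSPRT) computed from a running estimate and its estimated covariance. Fellows (2017) argued that this test is asymptotically valid for maximum likelihood and generalized method of moments estimators with nuisance parameters, and applied it to adaptive allocation. The guarantees proved for this statistic, however, restrict how the allocation may depend on the outcomes.

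We find its large sample type I error under the least favorable allocation rule, with monitoring after every observation, no horizon, and only finite variances. As $\alpha\to0$ the error is $(1+o(1))\,C\alpha(\log 1/\alpha)^{r/2}$, where the integer $r$ and the constant $C$ are explicit. The test is valid under all rules if and only if $r=0$. For a $K$-arm comparison of a scalar metric the leading term is $(K-1)\alpha\sqrt{\pi\log(1/\alpha)}$. We also give a closed form correction that is valid at every level.
\end{abstract}

\section{Introduction}

An experimentation platform has to report on many metrics while the data are still arriving. A convenient approach is to treat the running estimate of a treatment effect as normal and to substitute it into the mSPRT. \citet{fellows2017} developed this approach for maximum likelihood and generalized method of moments (GMM) estimators. The main result there (Theorem 5, together with Theorems 2 and 4 and Corollary 1) is that the substitution is asymptotically justified, nuisance parameters included, provided that the data are examined in large batches. The result is then invoked for experiments with adaptive allocation.

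Adaptive allocation is common, since platforms move traffic between arms in response to the outcomes. The analyst often does not control the rule that does this, and so needs to know the error of the test under any rule. We compute that error. If the test rejects when the statistic reaches $1/\alpha$, then its worst-case large sample error is
$$
(1+o(1))\,C_g\,\alpha\,(\log 1/\alpha)^{r/2}\qquad\text{as }\alpha\to0 .
$$
The integer $r$ counts the directions in which the allocation can move the best fitting value of the nuisance parameter, and $C_g$ is a volume. When $r=0$ we prove validity at every level without batches. When $r\ge1$, as in every comparison of arms with an unknown baseline, the test does not keep its level, and the formula gives the threshold that it needs.

Section 2 reviews earlier work and defines $r$ and $C_g$. Section 3 shows that the estimator-based statistic is equivalent to a Gaussian one uniformly over all sample sizes of all arms, and then proves the main result, Theorem \ref{thm:main}. Section 4 gives a family of corrections for a fixed level. Section 5 evaluates the constants for the usual A/B testing metrics.

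\section{Preliminaries: Mixture Tests and Allocation Rules}

The mSPRT averages a likelihood ratio over a prior and rejects when the average reaches $1/\alpha$ \citep{robbins1970}. \citet{rs1970} justified its normal form for non-normal sums. \citet{ws2024}, \citet{ws2023} and \citet{bibaut2022} established asymptotic time-uniform guarantees under moment conditions. Where these cover adaptive designs they use martingale scores, such as those obtained by weighting with the assignment probabilities, and so they concern a different statistic from ours.

The statistic studied here puts a flat prior on the nuisance parameter. For normal data it keeps its level if the allocation is fixed in advance or is translation invariant. This goes back to \citet{rs1974}; see also \citet{jt2001}, and \citet{lindon2022} for linear models. \citet{perez2024} explain that such invariant statistics are martingales only in a reduced filtration. For arbitrary rules, \citet{kk2021} bound generalized likelihood ratios in one-parameter exponential families, paying an iterated logarithm penalty for each arm. We know of no earlier determination of the worst-case error of the mSPRT itself, even for two normal arms.

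Let $\theta=(\beta,\eta)\in\R^d\times\R^p$, with $d\ge1$, and consider $H_0:\beta=0$. There are $K$ arms, which supply independent i.i.d.\ streams $X_{a,1},X_{a,2},\dots$. From its first $n$ observations, arm $a$ yields an estimator $\hat\vartheta_a(n)$ of $H_a\theta$ and a positive definite covariance estimator $\hat\Sigma_a(n)$. The matrices $H_a$ are known, and the matrix $H$ obtained by stacking them has full column rank. We fix a null distribution and assume that, almost surely,
\begin{equation}\label{eq:ass}
\hat\vartheta_a(n)-H_a\theta=(\Gamma_a+o(1))\,\frac1n\sum_{i\le n}\chi_a(X_{a,i})+o(n^{-1/2}),
\qquad \hat\Sigma_a(n)\to\Sigma_a .
\end{equation}
Here $\Gamma_a$ is a constant matrix, $\chi_a$ is centered and square integrable, and $\psi_a=\Gamma_a\chi_a$ has positive definite covariance $\Sigma_a$. This is the usual mean value expansion of a strongly consistent maximum likelihood or GMM estimator. Parameters that belong to a single arm, such as its variance, need not be listed in $\theta$.

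When the arms have $n_1,\dots,n_K$ observations, they are pooled by
$$
\hat\theta=\hat J^{-1}\sum_an_aH_a^T\hat\Sigma_a^{-1}\hat\vartheta_a,\qquad \hat J=\sum_an_aH_a^T\hat\Sigma_a^{-1}H_a .
$$
Let $\hat C$ be the $\beta\beta$ block of $\hat J^{-1}$, and let $\phi$ denote the normal density. For $\kappa\in[0,1]$ put
$$
\hat\Lambda^{\kappa}=\frac{\int\phi(\hat\beta\mid\beta/\sqrt m,\,(1+\kappa)\hat C)\,g(\beta)\,d\beta}{\phi(\hat\beta\mid0,\,(1+\kappa)\hat C)} .
$$
The statistic of \citet{fellows2017} is $\hat\Lambda=\hat\Lambda^0$, and the setting of Theorem 5 there is $K=1$, $H_1=I$. We assume that the prior density $g$ is bounded by a multiple of a normal density, which allows every finite normal mixture. Monitoring starts once all $n_a\ge n_0$, where $n_0\to\infty$ and $n_0/m\to0$ as $m\to\infty$. This limit formalizes two precautions recommended in that paper, a concentrated prior and a minimum sample size.

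\begin{definition}
An allocation rule chooses the arm of each observation using the past data and independent randomization. The worst-case error $\err_m^\kappa(c)$ is the supremum, over all rules, of the null probability that $\hat\Lambda^\kappa\ge c$ at some monitored step. We write $\err_m=\err_m^0$.
\end{definition}

Let $J_a=H_a^T\Sigma_a^{-1}H_a$, and let $J(q)=\sum_aq_aJ_a$ for $q\in(0,\infty)^K$. Write $|v|_M^2=v^TMv$. For $\beta\ne0$ define
$$
x_\beta(q)=\arg\min_x|(\beta,x)|^2_{J(q)},\qquad V_\beta(q)=\min_x|(\beta,x)|^2_{J(q)},\qquad G_\beta(q)=\frac{J_{\eta\eta}(q)}{V_\beta(q)} .
$$
Both $x_\beta$ and $G_\beta$ are unchanged when $q$ is rescaled. Let $\X_\beta\subset\R^p$ be the range of $x_\beta$, and let $\HH^r$ be Hausdorff measure.

\begin{definition}
The allocation rank $r$ is the largest rank, over $\beta$ and $q$, of the Jacobian $\partial x_\beta(q)/\partial q$. Let $f(\beta,x)$ be the supremum of $\det(G_\beta(q)|_{\Tan})^{1/2}$ over those $q$ with $x_\beta(q)=x$ at which the Jacobian has rank $r$. Here $\Tan$ is the range of that Jacobian, and $f=0$ if there is no such $q$. Set
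$$
C_g=\pi^{-r/2}\int\!\!\int_{\X_\beta}f(\beta,x)\,\HH^r(dx)\,g(\beta)\,d\beta .
$$
\end{definition}

Clearly $r\le\min(p,K-1)$. We have $r=0$ exactly when one substitution $\eta\mapsto\eta+M\beta$ makes every $J_a$ block diagonal.

The sets and functions just defined from $J(q)$ are semialgebraic, and $\dim\X_\beta\le r$. We use two groups of standard facts.
\begin{itemize}
\item[(S1)] \citep{bcr1998} Semialgebraic maps do not raise dimension, and they have semialgebraic sections. A smooth semialgebraic map sends the points where its rank is below $r$ to a set of dimension below $r$. Sets of dimension below $r$ are $\HH^r$-null. Removing a closed subset of dimension below $r$ from a closed semialgebraic set of dimension at most $r$ leaves a smooth $r$-manifold with finitely many components, on which any finitely many given semialgebraic functions are continuous.
\item[(S2)] \citep[Chapters 3 and 5]{yc2004} Let $r\ge1$, and let $Z$ range over a semialgebraic family of subsets of the unit ball, each of dimension at most $r$. Then $\HH^r(Z)\le C$, and for $s\le1$ the set $Z$ is covered by $C(\HH^r(Z)s^{-r}+s^{1-r})$ balls of radius $s$. The constant depends only on the family.
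\end{itemize}

\section{Sequences of Estimators under Arbitrary Allocation}

Subtracting $H_a\theta$ from $\hat\vartheta_a$ and multiplying arm $a$ by $\Sigma_a^{-1/2}$ does not change $\hat\Lambda^\kappa$. We therefore assume that the true parameter is $0$ and that $\Sigma_a=I$. Constants $C$ may change between lines, and they depend only on the model and on $g$ unless stated otherwise.

Put $T_a=n_a/m$ and $W_a=m^{-1/2}\sum_{i\le n_a}\psi_a(X_{a,i})$. Stack the $W_a$ into $W$, and let $D$ be diagonal with blocks $T_aI$. Write $H=[A_0\ A]$ according to the partition $(\beta,\eta)$. Then $J=J(T)=H^TDH$. Let $S=H^TW$, and define
$$
c=H(\beta,x_\beta(T)),\qquad V=V_\beta(T)=|c|_D^2,\qquad R_\beta=e^{c\cdot W-V/2},\qquad \Lambda=\int R_\beta\, g(\beta)\,d\beta .
$$
For normal sample means with known covariance, $\hat\Lambda=\Lambda$. Since $A^TDc=0$, any $\theta=(\beta,x)$ satisfies
\begin{equation}\label{eq:split}
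\theta\cdot S=c\cdot W+y\cdot S_\eta,\qquad |\theta|_J^2=V+|y|^2_{J_{\eta\eta}},\qquad\text{where } y=x-x_\beta(T).
\end{equation}

We begin with two lemmas. The first is known. Its parts are due to \citet{bt1990}, \citet{dw2017} and \citet{stewart1989}.

\begin{lemma}\label{lem:wls}
Let $A$ have $p$ independent columns, let $D$ be positive diagonal, and let $x^*$ minimize $|v+Ax|_D^2$, with minimum $V$. For each set $\mathsf s$ of $p$ rows with $A_{\mathsf s}$ invertible, put $x_{\mathsf s}=-A_{\mathsf s}^{-1}v_{\mathsf s}$ and $w_{\mathsf s}=\det(A_{\mathsf s})^2\det (D_{\mathsf s})/\det(A^TDA)$. Then
$$
\sum w_{\mathsf s}=1,\qquad\sum w_{\mathsf s}x_{\mathsf s}=x^*,\qquad\sum w_{\mathsf s}|x_{\mathsf s}-x^*|^2_{A^TDA}\le pV .
$$
In particular, $(A^TDA)^{-1}A^TD$ is bounded uniformly in $D$.
\end{lemma}
\textbf{Proof:}
The two identities follow from the Cauchy--Binet formula and Cramer's rule. Next, $\det([A\ v]_{\mathsf s\cup i})^2=\det(A_{\mathsf s})^2(v_i+A_ix_{\mathsf s})^2$, and each set of $p+1$ rows arises as $\mathsf s\cup i$ at most $p+1$ times. Hence
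$$
\sum w_{\mathsf s}|v+Ax_{\mathsf s}|_D^2\le(p+1)\frac{\det([A\ v]^TD[A\ v])}{\det(A^TDA)}=(p+1)V .
$$
Subtract $V$ and use Pythagoras' theorem. $\blacksquare$

For $\varepsilon\in(0,1)$ let $\xi=(\sum_a\xi_a^2)^{1/2}$, where
$$
\xi_a=\sup_{n_a\ge1}\Big(|W_a|/\sqrt{T_a}-\varepsilon\sqrt{|\log T_a|}\Big)_+ .
$$
Define $W_a'$ and $\xi'$ in the same way, with $\chi_a$ in place of $\psi_a$. Neither $\xi$ nor $\xi'$ depends on the allocation rule.

\begin{lemma}\label{lem:xi}
There is a constant $C_\varepsilon$ such that $\limsup_m\PP(\xi\ge C_\varepsilon+s)\le e^{-s^2/2}$ for all $s>0$. Also, $\xi'=O_P(1)$.
\end{lemma}
\textbf{Proof:}
Fix an arm, and let $M_N$ be the largest norm of its first $N$ partial sums. Stopping when the sum first exceeds $t$ in norm gives the inequality of \citet{hj1974}, which we combine with Kolmogorov's:
$$
\PP(M_N>3t)\le\PP(M_N>t)^2+N\PP(|\psi_a|>t)\le CN^2t^{-4}+N\PP(|\psi_a|>t).
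$$
Take $N=m2^k$ and $t=\varepsilon\sqrt{N|k|}/8$, for integers $|k|\ge k_0\ge2$. If $M_N\le3t$, then the block $n_a\in(N/2,N]$ contributes nothing to $\xi_a$. The probabilities of the exceptions sum to at most
$$
\sum_{|k|\ge k_0}\frac{C}{\varepsilon^4k^2}+\sum_km2^k\,\PP\big(|\psi_a|^2>\varepsilon^2k_0m2^k/64\big)\le\frac{C}{\varepsilon^4k_0}.
$$
Apply Donsker's theorem to the remaining blocks and let $k_0\to\infty$. This gives $\limsup_m\PP(\xi\ge s)\le\PP(\xi^\circ\ge s)$ for $s>0$, where $\xi^\circ$ is the same functional of Brownian motion on $(0,\infty)$. It is finite by the laws of the iterated logarithm at $0$ and $\infty$. It is also 1-Lipschitz in the Cameron--Martin norm, so the inequality of \citet{borell1975} gives the tail bound. The same argument applies to $\xi'$ after rescaling. $\blacksquare$

By \eqref{eq:ass} and the strong law, there are $\delta=\delta_m\to0$ and events $\Omega_m$ with $\PP(\Omega_m)\to1$, on which the following hold for all $a$ and all $n_a\ge n_0$:
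\begin{gather*}
\hat\Sigma_a^{-1}=I+E_a,\quad\|E_a\|\le\delta,\qquad\sum_{i\le n_a}\psi_a(X_{a,i})\psi_a(X_{a,i})^T\preceq(1+3\delta)n_aI,\\
\sqrt m\,\hat\vartheta_a=(W_a+\rho_a)/T_a,\quad|\rho_a|\le\delta(\sqrt{T_a}+|W_a'|).
\end{gather*}
The first theorem makes the equivalence of the estimator-based and Gaussian statistics uniform. It needs no batches and no balance between the arms.

\begin{theorem}\label{thm:equiv}
Let $\kappa\in[0,1]$ and $\lambda=1/(1+\kappa)$. As $m\to\infty$,
$$
\sup_{n_1,\dots,n_K\ge n_0}\Big|\hat\Lambda^\kappa-\int R_\beta^\lambda\,g(\beta)\,d\beta\Big|\to0\quad\text{in probability.}
$$
The same is true with $R_\beta^\lambda e^{-\delta V/2}$ in place of $R_\beta^\lambda$.
\end{theorem}
\textbf{Proof:}
Write $V=|\beta|^2_{J^e}$, where $J^e$ is the Schur complement of $J_{\eta\eta}$ in $J$. Let $\iota$ be the larger of $1$ and the top eigenvalue of $J^e$. We use the three norms $\|v\|_j=|D^jv|$, $j\in\{0,\frac12,1\}$. The projection $\Pi=A(A^TDA)^{-1}A^TD$ is bounded in each of them, uniformly in $D$. For $j=0$ this is Lemma \ref{lem:wls}, for $j=\frac12$ it is orthogonality, and for $j=1$ it follows from $D\Pi D^{-1}=\Pi^T$.

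We have $c=(I-\Pi)A_0\beta$ and $Dc=DHJ^{-1}(J^e\beta,0)$. Applying Lemma \ref{lem:wls} to $H$ as well, we get
$$
\|c\|_0\le C|\beta|,\qquad\|c\|_{1/2}=\sqrt V,\qquad\|c\|_1\le C|J^e\beta|\le C\sqrt{\iota V}.
$$
For every $t>0$ we have $\sqrt{t|\log t|}\le1+\sqrt{t\log\iota}+t/\sqrt\iota$. Hence, for any vector $v$ with blocks $v_a$,
\begin{equation}\label{eq:key}
\sum_a|v_a||W_a|\le\big(\xi+\varepsilon\sqrt{K\log\iota}\big)\|v\|_{1/2}+\sqrt K\big(\|v\|_0+\iota^{-1/2}\|v\|_1\big).
\end{equation}
The same holds for $W'$ with $\xi'$. In particular,
\begin{equation}\label{eq:env}
|c\cdot W|\le z\sqrt V+C|\beta|,\qquad z=\xi+\varepsilon\sqrt{K\log\iota}+C\ge1 .
\end{equation}

If $\iota>1$, then $V\ge\iota(u\cdot\beta)^2$ for some unit vector $u$. For fixed $C'$, the measure $e^{C'|\beta|}g(\beta)d\beta$ is finite, and its one-dimensional marginals have uniformly bounded densities. So every nonincreasing $h\ge0$ satisfies
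\begin{equation}\label{eq:prior}
\int h(\sqrt V)\,e^{C'|\beta|}g(\beta)\,d\beta\le C\iota^{-1/2}\Big(h(0)+\int_0^\infty h\Big).
\end{equation}

Now work on $\Omega_m$, and let $E$ be block diagonal with blocks $E_a$. Define $\hat c$ and $\hat V$ like $c$ and $V$, with the weight matrix $D(I+E)$ in place of $D$. Expanding the normal densities shows that $\hat\Lambda^\kappa=\int\hat R_\beta^\lambda\, g(\beta)\,d\beta$, where
$$
\log\hat R_\beta=\big((I+E)\hat c\big)\cdot(W+\rho)-\hat V/2,\qquad|\hat V-V|\le\delta V .
$$
The normal equations are $\Pi c=0$ and $\Pi(I+E)\hat c=0$. Since $\hat c-c$ lies in the range of $A$, they give $\hat c=c-\Pi E\hat c$. As $E$ commutes with $D$, we obtain $\|(I+E)\hat c-c\|_j\le C\delta\|c\|_j$ in all three norms once $\delta$ is small.

Put $z'=z+\xi'$ and $\ell=z'\sqrt V+C|\beta|$. Then \eqref{eq:key} gives $|\log\hat R_\beta-\log R_\beta|\le C\delta(\ell+V)$. Also $\lambda\log R_\beta\le\ell-V/4$. Thus, for small $\delta$, both $\hat R_\beta^\lambda$ and $R_\beta^\lambda e^{-\delta V/2}$ differ from $R_\beta^\lambda$ by at most
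$$
C\delta\,e^{2\ell-V/8}\le C\delta\exp\big(16z'^2-V/16+C|\beta|\big).
$$
By \eqref{eq:prior}, the integral of this against $g$ is at most $C\delta e^{16z'^2}\iota^{-1/2}$. With $\varepsilon^2=1/(64K)$ that is at most $C\delta\exp\{32(\xi+\xi'+C)^2\}$. This bound does not involve the sample sizes, and it tends to $0$ in probability by Lemma \ref{lem:xi}. $\blacksquare$

We next record the only martingale property that is needed. Put
$$
L^\delta(\theta)=\exp\{\theta\cdot S-(1+\delta)|\theta|_J^2/2\}.
$$
For every rule, every $\theta$, and every stopping time $\tau$ that stops only at monitored steps,
\begin{equation}\label{eq:mart}
\E\big[L^\delta(\theta)\text{ at }\tau;\ \Omega_m,\ \tau<\infty\big]\le1 .
\end{equation}
To see this, let $Y_i$ be the increments of $\theta\cdot S$. The inequality $e^{y-y^2/6}\le1+y+y^2/3$ of \citet{delyon2009} shows that $\exp\{\theta\cdot S-\sum Y_i^2/6-|\theta|_J^2/3\}$ is a supermartingale. On $\Omega_m$ it dominates $L^\delta(\theta)$ at monitored steps.

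By \eqref{eq:split}, $R_\beta=L^0(\beta,x_\beta(T))$. So $R_\beta$ is a likelihood ratio for an alternative that the allocation rule can move within $\X_\beta$. The next lemma measures the cost of covering all such alternatives by one mixture. For $U\ge1$, let $\mathcal N_\beta(U)$ be the infimum of the total masses of measures $\nu$ on $\R^p$ such that
\begin{equation}\label{eq:adm}
\int\exp\big\{s\cdot(x-x_\beta(q))-U|x-x_\beta(q)|^2_{G_\beta(q)}\big\}\,\nu(dx)\ge1\qquad\text{for all }s\in\R^p
\end{equation}
holds at every $q$. The form of the answer resembles the stochastic complexity formula of \citet{rissanen1996}.

\begin{lemma}\label{lem:cover}
Let $r\ge1$ and $\beta\ne0$. Then $\mathcal N_\beta(U)\le CU^{r/2}$, with $C$ independent of $\beta$ and $U$, and
$$
\limsup_{U\to\infty}U^{-r/2}\mathcal N_\beta(U)\le\pi^{-r/2}\int_{\X_\beta}f(\beta,x)\,\HH^r(dx).
$$
\end{lemma}
\textbf{Proof:}
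We drop $\beta$ from the notation.

\emph{Simplices.} Apply Lemma \ref{lem:wls} with $v=A_0\beta$. The points $x_{\mathsf s}$ do not depend on $q$. Among the distributions on these points with mean $x(q)$, take an extreme minimizer of the variance in the norm of $G(q)$. Its support is affinely independent. So $x(q)$ lies in the relative interior of a simplex $\Delta$ from a finite list. The vertices $v_i$ of $\Delta$ and the barycentric coordinates $w_i$ of $x(q)$ satisfy
\begin{equation}\label{eq:simplex}
\sum_iw_i|v_i-x(q)|^2_{G(q)}\le p .
\end{equation}
Let $\mathcal Q_\Delta$ be the set of $q$ for which this happens with a given $\Delta$. Put $\X_\Delta=x(\mathcal Q_\Delta)$, and let $\sigma_\Delta$ send a point of $\Delta$ to the unit vector $(\sqrt{w_i})_i$.

\emph{A grid.} Let $Z\subset\X_\Delta$ be semialgebraic, and take $q\in\mathcal Q_\Delta$ with $x(q)\in Z$. Let $w_j\ge1/(p+1)$ be the largest coordinate. For $i\ne j$, round $w_i$ independently and without bias to a neighboring point $w_i'$ of $\{k^2/U:k=0,1,\dots\}$. The variance of $w_i'$ is at most $w_i/U$ in the first cell. In cell $k\ge1$ it is at most $(2k+1)^2/(4U^2)\le9w_i/(4U)$. The point $x'=v_j+\sum_{i\ne j}w_i'(v_i-v_j)$ has mean $x(q)$, and \eqref{eq:simplex} gives
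\begin{equation}\label{eq:round}
\E|x'-x(q)|^2_{G(q)}\le\frac9{4U}\sum_iw_i|v_i-v_j|^2_{G(q)}\le\frac{9p(p+2)}{4U}.
\end{equation}
We have $|\sqrt{w_i'}-\sqrt{w_i}|\le U^{-1/2}$. By (S2), as $q$ varies, $x'$ takes at most
\begin{equation}\label{eq:count}
C\big(\HH^r(\sigma_\Delta Z)\,U^{r/2}+U^{(r-1)/2}\big)
\end{equation}
values. By Jensen's inequality, mass $e^{3p(p+2)}$ on each of these values gives \eqref{eq:adm} for all such $q$. The sets $\sigma_\Delta\X_\Delta$ form finitely many semialgebraic families in $\beta$. Taking $Z=\X_\Delta$ therefore proves the first claim.

\emph{The smooth part.} Use (S1) to remove from the closure $\bar\X$ a closed set $\X^*$ of dimension below $r$. We arrange that $\X^\circ=\bar\X\setminus\X^*$ is a smooth $r$-manifold contained in $\X$, that the Jacobian has rank $r$ at every preimage of $\X^\circ$, and that the indicators of the $\X_\Delta$ are continuous on $\X^\circ$.

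Let $Y$ be a component of $\X^\circ$, and let $\mathcal E$ be the direction space of its affine hull. If $q\in\mathcal Q_\Delta$ and $x(q)\in Y$, then $Y\subset\X_\Delta$. By \eqref{eq:simplex} and the Cauchy--Schwarz inequality,
$$
\Big|\sum_i y_iv_i\Big|^2_{G(q)}\le p\sum_i y_i^2/w_i\qquad\text{whenever }\sum_i y_i=0 .
$$
Hence $G(q)|_{\mathcal E}$ is bounded as long as $x(q)$ stays in a compact subset of $Y$. In particular $0<f<\infty$ on $\X^\circ$. Enlarging $\X^*$, we may assume that $f$ is continuous there.

For $h>0$, let $\X^h$ be the compact set of points of $\bar\X$ at distance at least $h$ from $\X^*$. For those $q$ with $x(q)\notin\X^h$, use the grid with $Z=\X_\Delta\setminus\X^h$. The constant in \eqref{eq:count} is uniform in $h$, and $\HH^r(\sigma_\Delta Z)\to0$ as $h\downarrow0$. So these $q$ cost an arbitrarily small multiple of $U^{r/2}$.

For the other $q$, fix $\gamma>0$. On each component $Y$, take the measure $(1+\gamma)(U/\pi)^{r/2}f\,d\HH^r$ restricted to $Y\cap\X^{h/2}$. Convolve it with the uniform distribution on the ball of radius $U^{-2/3}$ in $\mathcal E$, and call the result $\nu_Y$. It remains to check \eqref{eq:adm} for $\nu_Y$ when $x_0=x(q)\in Y\cap\X^h$ and $U$ is large. The estimates below are uniform in such $q$.

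The set $Y\cap\X^{h/2}$ contains a graph $\{x_0+t+\varphi(t):t\in\Tan,\ |t|\le U^{-2/5}\}$, with $\varphi(t)\in\mathcal E$ normal to $\Tan$ and $|\varphi(t)|\le C_hU^{-4/5}$. Its area element is at least $1$. Let $y$ be uniform on the ball of radius $U^{-2/3}-C_hU^{-4/5}$ in $\mathcal E$. Then $\nu_Y$ dominates $(1+\gamma-o(1))(U/\pi)^{r/2}f(x_0)$ times the image of $dt\otimes\mathrm{law}(y)$ under $(t,y)\mapsto x_0+t+y$.

That image is symmetric about $x_0$, so its integral in \eqref{eq:adm} is smallest at $s=0$. Moreover, $U|t+y|_G^2\le U|t|_G^2+O(U^{-1/15})$. Replacing $G$ by the larger form $G+U^{-1/10}I$ makes the restriction $|t|\le U^{-2/5}$ negligible. The integral is therefore at least
$$
(1+\gamma-o(1))\,f(x_0)\,\det\big(G(q)|_{\Tan}+U^{-1/10}I\big)^{-1/2}.
$$
The determinant is at most $f(x_0)^2+o(1)$, and $f$ is bounded below on $\X^h$. So the integral exceeds $1$ for large $U$. Add up all the measures, and let $U\to\infty$, then $h\to0$ and $\gamma\to0$. $\blacksquare$

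We can now prove the main result. The lower bound uses a change of measure and Laplace's method, in the manner of \citet{ls1977}. It applies them to a rule that steers the nuisance score toward zero.

\begin{theorem}\label{thm:main}
Let $r\ge1$. Then $0<C_g<\infty$, and both $\liminf_m\err_m(1/\alpha)$ and $\limsup_m\err_m(1/\alpha)$ equal
$$
(1+o(1))\,C_g\,\alpha\,(\log1/\alpha)^{r/2}\qquad\text{as }\alpha\to0 .
$$
\end{theorem}
\textbf{Proof:}
Write $b=\log(1/\alpha)$ and fix $\gamma\in(0,1)$. Some $r\times r$ minor of the Jacobian is a nonzero rational function of $(\beta,q)$. So rank $r$ is attained for almost every $\beta$, and $C_g>0$.

\emph{Upper bound.} Take $\varepsilon<\min\{1/(8K),\gamma/6\}$. By Lemma \ref{lem:xi}, the event $\xi^2>2(1+\varepsilon)b$ has limiting probability $o(\alpha)$. Outside this event, consider sample sizes at which $\Lambda\ge e^b-1$.

By \eqref{eq:env} and \eqref{eq:prior} with $h(s)=e^{-(s-z)_+^2/2}$, we have $\Lambda\le Cze^{z^2/2}\iota^{-1/2}$. For large $b$, therefore,
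$$
b+\tfrac12\log\iota\le\tfrac12(1+\varepsilon)z^2+C_\varepsilon,\qquad z^2\le2(1+\varepsilon)^3b+2\varepsilon K\log\iota .
$$
Together these give $\log\iota\le20\varepsilon b$, and then $z^2\le2(1+6\varepsilon)b$. If $V>2(1+\gamma)b$, it follows that
$$
z\sqrt V-V/2\le b\big\{2\sqrt{(1+6\varepsilon)(1+\gamma)}-(1+\gamma)\big\}.
$$
We choose $\varepsilon$ so small that the term in braces is below $1$. By \eqref{eq:env}, such $\beta$ then contribute $o(e^b)$ to $\Lambda$. Thus, for large $b$,
\begin{equation}\label{eq:trunc}
\int R_\beta\,1\{V\le2(1+\gamma)b\}\,g(\beta)\,d\beta\ge(1-\gamma)e^b .
\end{equation}

Fix a rule and let $\tau$ be the rejection time. By Theorem \ref{thm:equiv}, $\Lambda\ge e^b-1$ at $\tau$, except on an event whose probability vanishes as $m\to\infty$, uniformly over rules. Put $U=(1+2\gamma)b$, and let $\nu$ satisfy \eqref{eq:adm} at every $q$. By \eqref{eq:split}, for $m$ large in terms of $b$ and $\gamma$,
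$$
R_\beta\,1\{V\le2(1+\gamma)b\}\le(1+\gamma)\int L^\delta(\beta,x)\,\nu(dx).
$$
Let $F(\beta)$ be the expectation of the left side at $\tau$, on $\Omega_m\cap\{\tau<\infty\}$. By \eqref{eq:mart}, $F(\beta)\le(1+\gamma)\mathcal N_\beta(U)$. Markov's inequality and \eqref{eq:trunc} give
$$
\PP(\tau<\infty)\le\frac{\alpha}{1-\gamma}\int F(\beta)g(\beta)\,d\beta+o(\alpha)
$$
for $m$ large in terms of $\alpha$.

Along any sequence $\alpha\to0$, choose such $m$ and rules that come within $o(\alpha)$ of $\limsup_m\err_m(1/\alpha)$. By Lemma \ref{lem:cover} the functions $F/b^{r/2}$ are uniformly bounded, so the reverse Fatou lemma applies. Letting $\gamma\to0$ gives the upper bound with constant $C_g$. The uniform bound also shows that the error is $O(\alpha b^{r/2})$, so the lower bound below will imply $C_g<\infty$.

\emph{Lower bound: the rule.} Let $\mu(d\beta,dx)=g(\beta)d\beta\,\HH^r|_{\X_\beta}(dx)$, which is a finite measure by (S2). By (S1), for $\mu$-almost every $\theta=(\beta,x)$ the set $\X_\beta$ is a $C^2$ manifold of dimension $r$ near $x$, and the Jacobian has rank $r$ at every preimage of $x$. Choose a preimage $q(\theta)$ semialgebraically, so that
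$$
\tilde f(\theta):=\det\big(G_\beta(q(\theta))|_{\Tan}\big)^{1/2}\ge\min\{(1-\gamma)f(\theta),1/\gamma\}.
$$
By Lusin's theorem, it suffices to prove the lower bound with the constant $\pi^{-r/2}\int_\Theta\tilde f\,d\mu$. Here $\Theta$ is any compact set of such points on which $q(\cdot)$ is continuous, $\beta\ne0$, and $\beta$ lies in the support of the prior.

Let $P(\theta)$ be the orthogonal projection on $\Tan$, and let $M(\theta)$ be the matrix with columns $(J_a\theta)_\eta$. Then $M(\theta)q(\theta)=0$, and the Jacobian of $x_\beta$ at $q(\theta)$ is $-J_{\eta\eta}(q(\theta))^{-1}M(\theta)$. So $M$ has range $J_{\eta\eta}\Tan$, and $PM$ has range $\Tan$. Its pseudoinverse $N(\theta)$ is continuous on $\Theta$ and satisfies $PMN=P$.

We first work in a Brownian experiment. Under $\PP_\theta$, the process $W_a$ is a Brownian motion with drift $H_a\theta$, observed up to time $T_a$. The rule has two stages.
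\begin{enumerate}
\item Run a pilot of length $b^{1/3}$ on every arm. Let $\tilde\theta$ be the point nearest to $J^{-1}S$ in a finite $1/b$-net of $\Theta$. Write $\tilde q,\tilde P,\tilde N$ for the values at $\tilde\theta$.
\item Start a clock $t$ and run periods of length $\sqrt b$, until $t$ first reaches or passes $8b/\min_\Theta V_\beta(q(\theta))$. In a period that begins with $\tilde PS_\eta=Z$, advance $T$ at the constant rate $\tilde q-\tilde NZ/\sqrt b$, with coordinate $a$ clipped to $[\tilde q_a/2,2\tilde q_a]$.
\end{enumerate}
Let $\mathcal R$ be the event that $\Lambda<e^b$ at $t=0$ and that $\Lambda$ reaches $e^b$ during the second stage. Let $\tau$ be the first time at which it does so.

Let $\Theta_\beta$ be the section of $\Theta$ at $\beta$. By \eqref{eq:split}, $\int_{\Theta_\beta}L^0(\beta,x')\HH^r(dx')=R_\beta\mathcal I_\beta$, where
$$
\mathcal I_\beta=\int_{\Theta_\beta}\exp\big\{(x'-x_\beta(T))\cdot S_\eta-\tfrac12|x'-x_\beta(T)|^2_{J_{\eta\eta}}\big\}\,\HH^r(dx').
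$$
By Girsanov's theorem, $L^0(\theta)$ is the likelihood ratio of $\PP_\theta$ to $\PP_0$. On $\mathcal R$ we have $\Lambda=e^b$ at $\tau$. Evaluating everything at $\tau$,
\begin{equation}\label{eq:com}
\PP_0(\mathcal R)=\alpha\int\E_0[R_\beta;\mathcal R]\,g(\beta)\,d\beta\ \ge\ \alpha\int_\Theta\E_\theta[1/\mathcal I_\beta;\mathcal R]\,\mu(d\theta).
\end{equation}

\emph{Lower bound: behavior under $\PP_\theta$.} Fix $\theta=(\beta,x)\in\Theta$, put $V_*=V_\beta(q(\theta))$, and let $b\to\infty$. Write $S=J\theta+\zeta$. The martingale $\zeta$ is $O_P(\sqrt b)$ uniformly in time. Its largest oscillation within a period is $O_P(b^{1/4}\log b)$. The pilot gives $|\tilde\theta-\theta|=O_P(b^{-1/6})$ and an initial value $Z=O_P(b^{1/3})$.

Consider a period without clipping. Since $\tilde PM(\tilde\theta)(\tilde q-\tilde NZ/\sqrt b)=-Z/\sqrt b$, after a fraction $s$ of the period we have
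$$
\tilde PS_\eta=(1-s)Z+O(\sqrt b\,|\tilde\theta-\theta|)+O_P(b^{1/4}\log b)=(1-s)Z+O_P(b^{1/3}),
$$
uniformly over periods. By induction, with probability tending to $1$, every period begins with $|Z|\le b^{2/5}$, there is no clipping, and $|\tilde PS_\eta|\le2b^{2/5}$ throughout. Hence $T_a(t)=b^{1/3}+tq_a(\theta)(1+o_P(1))$ uniformly in $t$. Since $V_\beta$ is monotone and homogeneous, $V_\beta(T)=tV_*(1+o_P(1))+O(b^{1/3})$.

Uniformly in $t$ and $\beta'$,
$$
\log R_{\beta'}=\tfrac12\{V_\beta(T)-V_{\beta'-\beta}(T)\}+|\beta'|\,O_P(\sqrt b).
$$
Maximize over $\beta'$, using $J^e\succeq C^{-1}b^{1/3}I$. This gives $\log\Lambda\le V_\beta(T)/2+O_P(b^{2/3})$. Integrating instead over a small ball about $\beta$ gives $\log\Lambda\ge V_\beta(T)/4-O_P(\sqrt b)$ at the final time, where $V_\beta(T)\ge(8-o_P(1))b$. Therefore
\begin{equation}\label{eq:tau}
\PP_\theta(\mathcal R)\to1,\qquad\tau\ge(1-o_P(1))\,2b/V_* .
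\end{equation}

At $\tau$ we thus have $J/\tau\to J(q(\theta))$ and $y:=x-x_\beta(T)\to0$ in probability. Also $S_\eta=J_{\eta\eta}y+\zeta_\eta$. Both $x$ and $x_\beta(T)$ lie on $\X_\beta$, and $\tilde P\to P(\theta)$, so $|(I-\tilde P)y|=o_P(1)|y|$. It follows that $|\tilde PJ_{\eta\eta}y|\ge C^{-1}b|y|$ with probability tending to $1$. But $\tilde PJ_{\eta\eta}y=\tilde PS_\eta-\tilde P\zeta_\eta=O_P(\sqrt b)$. Hence $y=O_P(b^{-1/2})$, and
$$
S_\eta=O_P(\sqrt b),\qquad P(\theta)S_\eta=\tilde PS_\eta+(P(\theta)-\tilde P)S_\eta=o_P(\sqrt b).
$$

We now bound $\mathcal I_\beta$ by the same integral over $\X_\beta$. The part outside a fixed neighborhood of $x$ is exponentially small in $b$. Inside it, write $\X_\beta$ as a graph over $\Tan$ and substitute $x'=x_\beta(T)+u/\sqrt\tau$. The integrand is bounded by $\exp\{O_P(1)|u|-|u|^2/C\}$. For bounded $u$, the normal component of $u$ tends to $0$, and so does the linear term $u\cdot S_\eta/\sqrt\tau$. By dominated convergence and \eqref{eq:tau},
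$$
\mathcal I_\beta\le(1+o_P(1))\Big(\frac{2\pi}\tau\Big)^{r/2}\det\big(J_{\eta\eta}(q(\theta))|_{\Tan}\big)^{-1/2}\le(1+o_P(1))\frac{(\pi/b)^{r/2}}{\tilde f(\theta)} .
$$
Fatou's lemma in \eqref{eq:com} now yields
$$
\liminf_{b\to\infty}\frac{\PP_0(\mathcal R)}{e^{-b}b^{r/2}}\ge\pi^{-r/2}\int_\Theta\tilde f\,d\mu .
$$

\emph{Lower bound: return to the data.} Fix $\alpha$ and take the rule above with $e^b=(1+\gamma)/\alpha$. Apply it to the data, so that arm $a$ has $\lfloor mT_a\rfloor$ observations at each moment. Since $n_0=o(m)$, all of the second stage is monitored when $m$ is large. There are finitely many periods. The choice of $\tilde\theta$ is almost surely continuous in the Brownian path, and the rates are continuous in $Z$.

Donsker's theorem, applied period by period, shows that the path $(T,W)$ converges weakly to its Brownian counterpart. So does the maximum of $\Lambda$ over the second stage. By Theorem \ref{thm:equiv}, $\liminf_m\err_m(1/\alpha)\ge\PP_0(\mathcal R)$. Let $\alpha\to0$, let $\Theta$ exhaust $\mu$, and let $\gamma\to0$. $\blacksquare$

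\begin{corollary}\label{cor:thr}
Let $r\ge1$ and $C'>0$. The test that rejects when $\hat\Lambda\ge C'(\log1/\alpha)^{r/2}/\alpha$ has limiting worst-case error $(C_g/C'+o(1))\,\alpha$ as $\alpha\to0$.
\end{corollary}

This follows by applying Theorem \ref{thm:main} at the new threshold. So $C'=C_g$ is the smallest constant that restores the nominal level as $\alpha\to0$.

\section{An Efficient Family of Corrections}

Corollary \ref{cor:thr} concerns small $\alpha$. At a fixed level we can obtain a guarantee by inflating the covariance slightly and raising the threshold.

\begin{theorem}\label{thm:fix}
Let $\kappa\in[0,1]$. Suppose that for each $\beta$ there is a set $F_\beta\subset\R^p$ of at most $B$ points, such that every $x_\beta(q)$ is the mean of a random $x'\in F_\beta$ with
$$
\E|x'-x_\beta(q)|^2_{J_{\eta\eta}(q)}\le\kappa V_\beta(q).
$$
Then $\limsup_m\err_m^\kappa(B/\alpha)\le\alpha$ for every $\alpha\in(0,1)$. The hypothesis holds with $\kappa=0$ and $B=1$ if $r=0$. If $r\ge1$, it holds for every $\kappa\in(0,1]$ with $B\le C\kappa^{-r/2}$.
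\end{theorem}
\textbf{Proof:}
Let $\lambda=1/(1+\kappa)$. By \eqref{eq:split}, averaging over $x'$ gives
$$
\E_{x'}\log L^\delta\big(\lambda(\beta,x')\big)\ge\lambda\,c\cdot W-\tfrac12(1+\delta)\lambda^2(1+\kappa)V\ge\lambda\log R_\beta-\delta V/2 .
$$
Hence $R_\beta^\lambda e^{-\delta V/2}\le\sum_{x\in F_\beta}L^\delta(\lambda(\beta,x))$. By \eqref{eq:mart}, the left side has expectation at most $B$ on $\Omega_m$ at the rejection time. Integrate against $g$, and apply Markov's inequality and Theorem \ref{thm:equiv}.

If $r=0$, then $\X_\beta$ is a single point. If $r\ge1$, use \eqref{eq:round} and \eqref{eq:count} with $U=9p(p+2)/(4\kappa)$. $\blacksquare$

For normal sample means with known covariance we may take $\delta=0$. The bound is then valid in finite samples, for every $m$ and every prior.

The choice $\kappa=1/\log(1/\alpha)$, for $\alpha\le1/e$, changes a log likelihood ratio of order $\log(1/\alpha)$ by only $O(1)$. It gives $B=O((\log1/\alpha)^{r/2})$, the order in Corollary \ref{cor:thr}. The correction also preserves the closed form noted by \citet{fellows2017}. If $g=\sum_iw_i\phi(\cdot\mid\mu_i,\Upsilon_i)$, then
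$$
\hat\Lambda^\kappa=\frac{\sum_iw_i\,\phi\big(\hat\beta\mid\mu_i/\sqrt m,\ (1+\kappa)\hat C+\Upsilon_i/m\big)}{\phi\big(\hat\beta\mid0,\ (1+\kappa)\hat C\big)} .
$$

Theorems \ref{thm:main} and \ref{thm:fix} together characterize validity.

\begin{corollary}\label{cor:iff}
We have $\limsup_m\err_m(1/\alpha)\le\alpha$ for all $\alpha\in(0,1)$ if and only if $r=0$.
\end{corollary}

A single stream always has $r=0$. So the validity statement of \citet[Theorem 5]{fellows2017} holds, under \eqref{eq:ass}, with batches of size one. For means, this special case is already contained in the asymptotic theory cited in Section 2.

\section{Applications in Online Testing}

\subsection{$K$-Sample Tests of a Scalar Metric}

Let $K\ge2$. Suppose that arm $a$ estimates the scalar $\eta+\beta_{a-1}$, where $\beta_0=0$, with asymptotic variance $\sigma_a^2$. For a binary outcome with rate in $(0,1)$, the scalar may be the rate, its logarithm, or its log odds. For a numeric outcome with positive finite variance, it may be the mean. In each case \eqref{eq:ass} follows from the strong law and the mean value theorem. This covers the difference in proportions, risk ratio, odds ratio and difference in means tests of \citet{fellows2017}, with a prior of the form used here.

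\begin{corollary}\label{cor:scalar}
In this model the limiting worst-case error of the mSPRT is
$$
(1+o(1))\,(K-1)\,\alpha\sqrt{\pi\log(1/\alpha)}\qquad\text{as }\alpha\to0,
$$
regardless of $g$ and the variances. For every integer $N\ge1$, Theorem \ref{thm:fix} applies with
$$
\kappa=\sin^2\frac{\pi}{2N},\qquad B=(K-1)N+1 .
$$
\end{corollary}
\textbf{Proof:}
Give $\beta_{a-1}$ probability proportional to $q_a/\sigma_a^2$. Then $-x_\beta(q)$ is the mean $y$ of this distribution, and $1/G_\beta(q)$ is its variance. So $r=1$.

Suppose that $y$ lies between two consecutive values $l<h$ among the $\beta_i$. No mass lies strictly between them, so the variance is at least $(y-l)(h-y)$. This bound is approached by concentrating the mass on $l$ and $h$. Therefore $f=\{(y-l)(h-y)\}^{-1/2}$, which integrates to $\pi$ over the gap. For almost every $\beta$ there are $K-1$ gaps, so $C_g=(K-1)\sqrt\pi$.

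For the second claim, rescale a gap to $[0,1]$. Round $y$ without bias to the grid $\sin^2(k\pi/2N)$, $k=0,\dots,N$. If the neighbors of $y$ are $u\le y\le v$, the rounding variance is
\begin{align*}
(y-u)(v-y)&=y(1-y)\{v(1-u)+u(1-v)\}-y^2(1-u)(1-v)-(1-y)^2uv\\
&\le y(1-y)\big\{\sqrt{v(1-u)}-\sqrt{u(1-v)}\big\}^2=\kappa\,y(1-y).
\end{align*}
This is at most $\kappa$ times the variance above. The grids of all the gaps have at most $(K-1)N+1$ points in total. $\blacksquare$

As an example, take two arms, $\alpha=0.05$ and $N=4$. Multiplying the estimated variance by $1+\sin^2(\pi/8)\approx1.146$ and rejecting at $100$ gives asymptotic level $0.05$ under every allocation rule.

\subsection{$K$-Sample Tests of a Vector Metric}

Now let each arm estimate $\eta+\beta_{a-1}\in\R^p$. Suppose that the arms share one covariance matrix, as they do when their distributions are equal, and transform it to $I$. Then $-x_\beta(q)$ is a weighted mean of the $\beta_i$, so $r=\min(p,K-1)$. Also, $G_\beta(q)$ is $I$ divided by the trace of the weighted covariance of the $\beta_i$. Hence
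$$
C_g=\pi^{-r/2}\int\!\!\int_{\mathrm{conv}(\beta_0,\dots,\beta_{K-1})}v_\beta(y)^{-r/2}\,\HH^r(dy)\,g(\beta)\,d\beta ,
$$
where $v_\beta(y)$ is the least value of $\E|Y-y|^2$ over distributions of $Y$ on $\{\beta_0,\dots,\beta_{K-1}\}$ with mean $y$. For two arms, $C_g=\sqrt\pi$ however many metrics are tested. With several arms and several metrics, the power of the logarithm itself increases.

\section{Discussion}

Replacing a likelihood by a sequence of estimators has no asymptotic cost under the null hypothesis, even with continuous monitoring and extremely unbalanced arms. Sharing a nuisance parameter between adaptively sampled arms does have a cost. In the worst case it multiplies the type I error by $C_g(\log1/\alpha)^{r/2}$ to first order. It can be paid by changing the threshold, without knowing the assignment probabilities.

Theorem \ref{thm:main} lets $m\to\infty$ and then $\alpha\to0$. It does not give the exact worst-case error at a level such as $0.05$, where Theorem \ref{thm:fix} supplies a valid but possibly conservative test. The least favorable rule is tuned to the true null distribution, and a particular bandit algorithm may produce a much smaller error. Finally, rank statistics such as the AUC are not computed one arm at a time, so they fall outside \eqref{eq:ass}.

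\begin{thebibliography}{99}

\bibitem[Ben-Tal and Teboulle(1990)]{bt1990}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139, 1990.

\bibitem[Bibaut et~al.(2022)]{bibaut2022}
A.~Bibaut, N.~Kallus and M.~Lindon. Near-optimal, near-calibrated, non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411, 2022.

\bibitem[Bochnak et~al.(1998)]{bcr1998}
J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Borell(1975)]{borell1975}
C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 1975.

\bibitem[Delyon(2009)]{delyon2009}
B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electronic Journal of Probability}, 14, 2009.

\bibitem[Derezi\'nski and Warmuth(2017)]{dw2017}
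M.~Derezi\'nski and M.~K. Warmuth. Unbiased estimates for linear regression via volume sampling. \emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem[Fellows(2017)]{fellows2017}
I.~E. Fellows. Analysis of large scale web experiments using sequences of estimators. arXiv preprint, 2017.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{hj1974}
J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Mathematica}, 52, 1974.

\bibitem[Jennison and Turnbull(2001)]{jt2001}
C.~Jennison and B.~W. Turnbull. Group sequential tests with outcome-dependent treatment assignment. \emph{Sequential Analysis}, 20, 2001.

\bibitem[Kaufmann and Koolen(2021)]{kk2021}
E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Lai and Siegmund(1977)]{ls1977}
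T.~L. Lai and D.~Siegmund. A nonlinear renewal theory with applications to sequential analysis I. \emph{Annals of Statistics}, 5, 1977.

\bibitem[Lindon et~al.(2022)]{lindon2022}
M.~Lindon, D.~W. Ham, M.~Tingley and I.~Bojinov. Anytime-valid inference in linear models and regression-adjusted causal inference. arXiv:2210.08589, 2022.

\bibitem[P\'erez-Ortiz et~al.(2024)]{perez2024}
M.~F. P\'erez-Ortiz, T.~Lardy, R.~de Heide and P.~Gr\"unwald. E-statistics, group invariance and anytime-valid testing. \emph{Annals of Statistics}, 52, 2024.

\bibitem[Rissanen(1996)]{rissanen1996}
J.~Rissanen. Fisher information and stochastic complexity. \emph{IEEE Transactions on Information Theory}, 42, 1996.

\bibitem[Robbins(1970)]{robbins1970}
H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Robbins and Siegmund(1970)]{rs1970}
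H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Robbins and Siegmund(1974)]{rs1974}
H.~Robbins and D.~Siegmund. Sequential tests involving two populations. \emph{Journal of the American Statistical Association}, 69, 1974.

\bibitem[Stewart(1989)]{stewart1989}
G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 112, 1989.

\bibitem[Waudby-Smith et~al.(2023)]{ws2023}
I.~Waudby-Smith, E.~H. Kennedy and A.~Ramdas. Distribution-uniform anytime-valid sequential inference. arXiv:2311.03343, 2023.

\bibitem[Waudby-Smith et~al.(2024)]{ws2024}
I.~Waudby-Smith, D.~Arbour, R.~Sinha, E.~H. Kennedy and A.~Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. \emph{Annals of Statistics}, 52, 2024.

\bibitem[Yomdin and Comte(2004)]{yc2004}
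Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

\end{thebibliography}

\end{document}
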